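# How Many Byzantine Agents Can Coordinate-Wise Trimming Tolerate? A Sharp Threshold over All Observation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the state estimation algorithm of Su and Shahrampour, each agent takes a local gradient step and then computes coordinate-wise trimmed means of the messages it receives. We ask what fraction of Byzantine agents this algorithm tolerates on a complete network with the *best possible* sensors, when the state has dimension $d$ and each observation matrix has rank at most $r$. The original sufficient condition never certifies a fraction above $r/d$. We show that the answer has order
$$\sqrt{\frac{r}{d\log(ed/r)}}$$
whenever $r\le d/(\log d)^5$. Above this threshold, for every choice of observation matrices, the Byzantine agents can make the entire history of estimates independent of one direction of the state. Below it, suitable sensors give almost sure convergence with a finite-time guarantee. For all other ranks and trimming levels, the best fraction is still at most $\sqrt{r/d}$, up to a logarithmic factor in $d/r$. Trimming more values than there are faulty agents strictly improves the threshold.

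## I. Introduction

Distributed state estimation is most useful when each agent sees little: the state $\theta^*$ lies in $\mathbb R^d$, while an agent measures only $r\ll d$ linear functions of it. The agents must pool their information, even though up to $b$ of the $n$ agents may be Byzantine.

Byzantine vector consensus is one possible tool, but it tolerates only a fraction of order $1/d$ [10]. To scale better with the dimension, Su and Shahrampour [1] proposed to aggregate each coordinate separately, discarding the $b$ largest and $b$ smallest values. They proved convergence on complete networks under an $\ell_1$ condition on the observation matrices. That condition forces $b/n<r/d$ (Remark 1). For scalar sensors, the certified fraction is therefore again at most $1/d$.

This could be a limitation of the analysis, of the sensors that the analysis covers, or of the algorithm. It is not caused by a lack of information. Any $\lceil d/r\rceil$ agents with generic sensors determine $\theta^*$, so exhaustive decoding of the raw measurements succeeds once $n\ge 2b+\lceil d/r\rceil$ (cf. [9]). We therefore ask: *if the number of agents and all their sensors may be chosen freely, what fraction of faults can the algorithm tolerate?*

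### A. Our Contributions

Write $m=d/r$. Our main result is a converse for every design of the sensors. If $m\ge(\log d)^5$, a Byzantine fraction $O(1/\sqrt{m\log m})$ can blind the network to a direction of the state (Theorem 1). No distributional, normalization or conditioning assumption is made.

We match this bound with a design that uses polynomially many agents, and we give its finite-time rate under noise and conflicting messages (Theorem 3). If a quarter of the values is trimmed from each side, the same construction tolerates a fraction of order $1/\sqrt m$. Thus the logarithm is a real cost of trimming exactly $b$ values.

Finally, for every rank and every trimming level, no design tolerates a fraction above $O(\sqrt{\log(em)/m})$ (Theorem 2). A constant fraction is therefore attainable if and only if $r$ is of order $d$.

### B. Related Literature

The closest work is [1]. Gupta and Vaidya [2] remark that it gives no explicit bound on the number of faults. Their norm filters, and the peer-to-peer method of [3], are certified for fractions $O(\lambda/\mu)$. Here $\lambda$ is the strong convexity of the average loss and $\mu$ bounds the local smoothness. In our model, taking traces gives $\lambda/\mu\le r/d$.

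Allouah et al. [4] establish the breakdown point $1/(2+B^2)$ under $(G,B)$-gradient dissimilarity. For quadratic losses of rank at most $r$ with a strongly convex average, $1+B^2\ge d/r$, so these guarantees also stop at $r/d$. Their impossibility result exhibits a hard instance, whereas ours must defeat every instance.

Yin et al. [5] analyze coordinate-wise medians and trimmed means for i.i.d. data. With $r$ samples per agent, their error bound for the median contains a term of order $(b/n)\sqrt{d/r}$. This already suggests the scale $\sqrt{r/d}$ for random sensors, but does not say whether designed sensors can do better. The attacks in [6], [7] exploit coordinates in which the good gradients are widely spread relative to their mean. We prove that every low-rank design has a nonzero error vector at which the mean can be cancelled in all $d$ coordinates at once. Overestimating the number of faults worsens the worst-case bounds in [8], while here it improves the best achievable tolerance.

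Our key lemma concerns a structured distance to singularity, in the spirit of the entrywise problem in [11], [12]. Its proof uses a subspace version of Forster's transform [13], regularized as in the theory of Tyler's estimator [14], [15]. It also uses inequalities of Montgomery-Smith [16] and Talagrand [17]. The counting in Theorem 2 follows the idea behind lower bounds for random access codes [18].

## II. Problem Formulation

Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$.

### A. Network and Fault Model

The agents $\mathcal V=\{1,\dots,n\}$ communicate in synchronous rounds over a complete graph. An unknown set $\mathcal A$ of at most $b$ agents is Byzantine, where $1\le b<n/2$. These agents know everything about the system and may send arbitrary messages, different for different recipients. The other $\phi=n-|\mathcal A|$ agents are *good*.

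### B. Observation Model

At time $t$, agent $j$ measures $y_j(t)=H_j\theta^*+w_j(t)$. The noise is i.i.d. over time, has mean zero, and satisfies $\|w_j(t)\|_2\le C_w$. It may vanish. Let $\bar y_j(t)$ and $\bar w_j(t)$ be the averages over times $1,\dots,t$.

A *rank-$r$ design* is a family $H_1,\dots,H_n$ of matrices of rank at most $r$, where $1\le r\le d$. Throughout,
$$B_j=H_j^\top H_j,\qquad m=d/r,\qquad \ell=\lceil m\rceil .$$

## III. State Estimation by Coordinate-Wise Trimming

Fix an integer *trimming level* $q$ with $b\le q<n/2$. For $z\in\mathbb R^n$ with sorted entries $z_{(1)}\le\dots\le z_{(n)}$, let
$$\mathrm{TM}(z)=\frac1{n-2q}\sum_{i=q+1}^{n-q}z_{(i)} .$$

**Algorithm 1.** Starting from an arbitrary $x_i(0)$, each good agent $i$ does the following at times $t=1,2,\dots$

1. Compute $z_i(t)=x_i(t-1)-H_i^\top\big(H_ix_i(t-1)-\bar y_i(t)\big)$.
2. Send $z_i(t)$ to all agents, including itself.
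3. For each $k$, set the $k$-th coordinate $x_i^k(t)$ to the trimmed mean of the $k$-th coordinates of the $n$ messages received.

The algorithm of [1] is the case $q=b$.

**Definition 1.** A design *tolerates $b$ faults at level $q$* if all good estimates converge to $\theta^*$ almost surely, for every state, initialization, admissible noise and adversary. Let $\alpha^*(d,r)$ be the supremum of $b/n$ over all $n$, $b$ and rank-$r$ designs that tolerate $b$ faults at level $q=b$.

**Remark 1.** Assumption 1 of [1] requires $\sum_{j\notin\mathcal A}\|(I-B_j)e_k\|_1<\phi-b$ for every $k$. The orthogonal projection $\Pi_j$ onto $\ker B_j$ has entries in $[-1,1]$, so
$$\sum_k\|(I-B_j)e_k\|_1\ge\operatorname{tr}\big((I-B_j)\Pi_j\big)\ge d-r .$$
Summing the assumption over $k$ gives $\phi(d-r)<d(\phi-b)$, that is, $b<\phi r/d$.

## IV. Limits That Hold for Every Design

Lemma 1 of [1] shows that, for $q=b$, a trimmed mean is an average of good values with weights at most $1/(\phi-b)$. Conversely, the adversary can dictate these weights.

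**Lemma 1.** *Let $q=b=|\mathcal A|$, and let the good agents send real numbers $z_j$. Suppose $0\le\beta_j\le1/(\phi-b)$ and $\sum_{j\notin\mathcal A}\beta_j=1$. The Byzantine agents can make the trimmed mean equal to $\sum_{j\notin\mathcal A}\beta_jz_j$ by all sending one value in the range of the good values.*

The weights may differ between coordinates. The next lemma shows how much this freedom can accomplish.

**Lemma 2.** *There are absolute constants $m_0,C_0$ with the following property. Let $m\ge\max\{m_0,(\log d)^5\}$ and $\epsilon=C_0/\sqrt{m\log m}$. For any real $d\times d$ matrices $B_1,\dots,B_\phi$ of rank at most $r$, there are numbers $\zeta_{jk}\in[0,1]$ such that $\sum_j\zeta_{jk}\ge(1-\epsilon)\phi$ for every $k$ and*
$$\sum_{j=1}^\phi\operatorname{diag}(\zeta_{j1},\dots,\zeta_{jd})\,B_j\quad\text{is singular.}$$

The proof finds a basis in which a random sign vector, taken as the estimation error, has two properties. Every coordinate of the average gradient is bounded, and in the same units the individual gradients have tails reaching order $\sqrt{m\log m}$. Down-weighting these tails cancels the average. Since the matrices may have very different magnitudes and ranges, the basis, the units and a preliminary truncation are chosen together by a fixed-point argument.

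**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Suppose $m\ge(\log d)^5$, $q=b$, and*
$$b\ge\frac{Cn}{\sqrt{m\log(em)}} .$$
*For every rank-$r$ design and every set $\mathcal A$ of $b$ agents, there are a vector $v\ne0$ and a Byzantine strategy with this property. For every $\theta^*$, initialization and noise realization, all good estimates at all times are unchanged when $\theta^*$ is replaced by $\theta^*+\lambda v$, for any $\lambda\in\mathbb R$.*

In particular, the design does not tolerate $b$ faults, and its worst-case error is infinite at every time. The strategy uses only the design and the current good messages. It sends no conflicting messages and no outliers. Since Lemma 2 does not require symmetric matrices, the theorem also holds if each $H_j^\top$ in Step 1 is replaced by any fixed gain matrix, multiplied by a common step-size sequence.

A different argument covers all ranks and trimming levels, with a logarithmic loss.

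**Theorem 2.** *Let $1\le r\le d$ and $b\le q<n/2$, and suppose $b\ge13n\sqrt{\log(2em)/m}$. For every rank-$r$ design and every set $\mathcal A$ of $b$ agents, there is $v\neq0$ with this property. If the noise vanishes and all good agents start at $\theta^*+v$, the adversary can keep them there forever.*

## V. Finite-Time Guarantee for a Matching Design

Partition the $d$ coordinates into at most $r$ blocks of size at most $\ell$. Give agent $j$ a vector $h_j\in\{\pm1\}^\ell$. For each block, the agent measures the inner product of $h_j/\sqrt\ell$ with that block of $\theta^*$, padded with zeros if necessary. We call this rank-$r$ design a *sign design*.

For $z\in\mathbb R^n$, let $M_q(z)$ be the average of the $q$ largest numbers $|z_j|$. This is a norm, and $M_q(z)\le\|z\|_\infty$.

**Assumption 1.** We have $b\le q\le n/4$ and $b\le n/512$. For all $v\in\mathbb R^\ell$ and $k\le\ell$,
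$$\Big|\mathrm{TM}\big((h_{jk}\langle h_j,v\rangle)_{j\in\mathcal V}\big)-v_k\Big|\le\tfrac18\|v\|_\infty,\tag{1}$$
$$\tfrac{4b}{n}\,M_q\big((\langle h_j,v\rangle)_{j\in\mathcal V}\big)\le\tfrac1{32}\|v\|_\infty.\tag{2}$$

**Lemma 3.** *There is an absolute constant $C$ such that a sign design satisfying Assumption 1 exists whenever $n\ge C\ell^2\log(2\ell)$, $b\le q\le n/4$, and*
$$b\le\frac{n}{512\sqrt{\ell\log(en/q)}}.\tag{3}$$

**Theorem 3.** *Consider a sign design satisfying Assumption 1, and let $E(t)=\max_{i\notin\mathcal A}\|x_i(t)-\theta^*\|_\infty$. Against every adversary, $E(t)\to0$ almost surely. For each $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$E(t)\le11\Big(1-\frac1{2\ell}\Big)^tE(0)+5C_w\sqrt{\frac{2\ell\log(2nrt/\delta)}{t}} .$$

Together, these results answer our question.

**Corollary 1.** *If $d/r\ge(\log d)^5$, then*
$$c\sqrt{\frac{r}{d\log(ed/r)}}\le\alpha^*(d,r)\le C\sqrt{\frac{r}{d\log(ed/r)}} .$$
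*For all $r\le d$, the same lower bound holds, and $\alpha^*(d,r)\le C\sqrt{(r/d)\log(ed/r)}$. At level $q=\lfloor n/4\rfloor$ and for large $n$, some rank-$r$ design tolerates at least $cn\sqrt{r/d}$ faults.*

## VI. Conclusion

With optimally chosen sensors, the algorithm of [1] tolerates roughly the square root of the fraction that its original condition can certify. For scalar sensors the optimal fraction is $\Theta(1/\sqrt{d\log d})$. The constants have not been optimized.

Some questions remain open. For $r>d/(\log d)^5$, our bounds differ by a factor of order $\log(ed/r)$. When the trimming level is also optimized, they differ by the square root of that factor. We prove that the blinding weights exist, but give no efficient method to find them. Our results also leave open whether a suitably chosen incomplete network could do better.

## Appendix

### Proof of Lemma 1

Let all Byzantine agents send $\lambda$. The trimmed mean is continuous in $\lambda$. At $\lambda=\min_jz_j$ it is the average of the $\phi-b$ smallest good values. At $\lambda=\max_jz_j$ it is the average of the $\phi-b$ largest. These two averages are the minimum and maximum of $\sum_j\beta_jz_j$ over the allowed weights. The intermediate value theorem finishes the proof. ∎

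### Proof of Lemma 2

For $s\ge1$, define a norm on $\mathbb R^d$ by
$$K(a)=\min\{\|a'\|_1+\sqrt s\,\|a''\|_2:\ a=a'+a''\}.$$
Note that $K(a)\ge\|a\|_2$. We interpret $0/0$ as $0$. We use two published facts about a uniform vector $\sigma\in\{\pm1\}^d$.

**(MS)** [16] There is an absolute $c_0\ge1$ such that $\mathbb P_\sigma\{\langle a,\sigma\rangle\ge K(a)/c_0\}\ge c_0^{-1}e^{-c_0s}$ for all $a$ and $s$.

**(T)** [17] If $F:\mathbb R^d\to\mathbb R$ is convex and $\Lambda$-Lipschitz in the Euclidean norm, then $\mathbb P_\sigma\{|F(\sigma)-\mathbb E_\sigma F|\ge\lambda\}\le Ce^{-c\lambda^2/\Lambda^2}$ for all $\lambda>0$.

Set
$$s=\frac{\log m}{16c_0},\qquad \epsilon=\frac{192c_0}{\sqrt{ms}},\qquad u=\frac4\epsilon,\qquad \kappa=\frac{m}{32\log d}.$$
This fixes $C_0$. We take $m_0$ large enough for every inequality below that is asserted for large $m$. In particular, $1\le s\le m^{1/3}$, $\kappa<m$, and $d\ge m>4$. The symbols $\mathbb E$ and $\mathbb P$ without a subscript never average over $\sigma$.

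We need three claims, whose proofs follow this one.

**Claim 1.** *Let $W$ be a random $d\times r$ matrix with orthonormal columns such that*
$$\inf_U\ \mathbb E\log|\det(W^\top U)|>-\infty,\tag{4}$$
*where $U$ ranges over $d\times r$ matrices with orthonormal columns. For invertible $T$, let $P_T$ be the orthogonal projection onto the column space of $T^\top W$. There is a continuous map $G\mapsto T=T(G)$ on invertible matrices such that $S=GT$ is symmetric positive definite and*
$$S^2+\kappa\,\mathbb EP_T=I.\tag{5}$$

**Claim 2.** *If a $d\times d$ matrix $X$ has rank at most $r$ and rows $X_1,\dots,X_d$, then*
$$\frac1d\sum_k\frac{|X_{kk}|}{K(X_k)}\le\frac3{\sqrt{ms}} .$$

**Claim 3.** *Fix $k$ and $\tau>0$. Let $P$ be a random orthogonal projection and $a$ a random vector in its range. Suppose that*

1. *$\mathbb EP\preceq I/\kappa$ and $\mathbb EP_{kk}\le2/m$;*
2. *$\|a\|_2\le\tau$ always, with equality with probability at least $\epsilon/2$;*
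3. *$\mathbb Ea_k\ge1/2$ and $\mathbb E[|a_k|/K(a)]\le6/\sqrt{ms}$.*

*Then $\mathbb E(\langle a,\sigma\rangle-u)_+\ge2$ for all but at most a fraction $d^{-2}$ of the sign vectors $\sigma$.*

**Step 1: smoothing.** Suppose the lemma fails, and let $J$ be uniform on $\{1,\dots,\phi\}$. The matrices $\mathbb E[\operatorname{diag}(\zeta_{J1},\dots,\zeta_{Jd})B_J]$, with weights as in the statement, then form a compact set of invertible matrices. Hence there are a closed neighborhood $\mathcal N$ of this set and a number $\Lambda\ge1$ such that $\|L\|_2,\|L^{-1}\|_2\le\Lambda$ for all $L\in\mathcal N$.

Let $R$ be a Haar orthogonal matrix, independent of $J$, conditioned to lie in a small neighborhood of $I$. Put $B=B_JR$. Let $\mathcal L$ be the closure of the set of matrices $\mathbb E[\operatorname{diag}(\zeta)B]$, where $\zeta=\zeta(J,R)\in[0,1]^d$ and $\mathbb E\zeta_k\ge1-\epsilon$ for all $k$. The set $\mathcal L$ is compact and convex. Replacing $R$ by $I$ in $B$, and $\zeta$ by $\mathbb E[\zeta\mid J]$, shows that $\mathcal L\subseteq\mathcal N$ if the neighborhood of $I$ is small enough.

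Choose $d\times r$ matrices $W_j$ with orthonormal columns whose span contains the rows of $B_j$. Then the columns of $W=R^\top W_J$ span a space containing the rows of $B$.

This $W$ satisfies (4). Under unconditioned Haar measure, $\det(W^\top U)^2$ has the law of $\det(Z_1^\top Z_1)/\det(Z^\top Z)$, where $Z$ is a standard Gaussian $d\times r$ matrix and $Z_1$ is its top $r\times r$ block. Each determinant is distributed as a product of chi-square variables, so the logarithm is integrable, with a law independent of $U$. The conditioned measure has bounded density with respect to Haar measure, which gives (4).

**Step 2: a fixed point.** Fix $0<\eta<1/(2\Lambda^2d^{3/2})$, and let
$$\Delta=\Big\{\gamma\in\mathbb R^d:\ \gamma_k\ge\eta\text{ for all }k,\ \sum_k\gamma_k=1\Big\}.$$
Given $(L,\gamma)\in\mathcal L\times\Delta$, apply Claim 1 to $G=\operatorname{diag}(\gamma)^{-1}L$. We obtain $T$, $S$ and $P=P_T$ with
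$$LT=\operatorname{diag}(\gamma)S.\tag{6}$$
Let $g_k=T^\top B^\top e_k$ be the $k$-th row of $BT$. It lies in the range of $P$. The event $\{g_k\ne0\}$ does not depend on $T$. Its probability exceeds $\epsilon$, since otherwise $\mathcal L$ would contain a matrix with a zero row.

Define $\tau_k>0$ and a truncation weight $\zeta_k$ by
$$\zeta_k=\min\{1,\tau_k/\|g_k\|_2\},\qquad \mathbb E(1-\zeta_k)=\epsilon/2,$$
with $\zeta_k=1$ when $g_k=0$. As a function of $\tau_k$, this expectation decreases continuously from $\mathbb P\{g_k\ne0\}$ to $0$, strictly while it is positive. So $\tau_k$ exists, is unique, and is continuous in $T$. Put
$$\widehat L=\mathbb E[\operatorname{diag}(\zeta)B]\in\mathcal L,\qquad 
\Gamma_k=m\,\mathbb EP_{kk}+\frac{\sqrt{ms}}3\,\mathbb E\frac{|\langle g_k,e_k\rangle|}{K(g_k)} .$$
Both are continuous in $(L,\gamma)$ by dominated convergence. Since $\operatorname{tr}P=r$, Claim 2 applied to $BT$ gives $\frac1d\sum_k\Gamma_k\le2$.

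Let $\Pi_\Delta$ be the Euclidean projection onto $\Delta$. By Brouwer's theorem, the map
$$(L,\gamma)\mapsto\big(\widehat L,\ \Pi_\Delta(\gamma-\Gamma)\big)$$
has a fixed point. From now on we work at this point. It satisfies $\langle\Gamma,\gamma'-\gamma\rangle\ge0$ for all $\gamma'\in\Delta$. Call $k$ *active* if $\gamma_k>\eta$. Moving mass from an active coordinate to any other coordinate shows that
$$\Gamma_k=\min_i\Gamma_i\le2\quad\text{for every active }k.\tag{7}$$

**Step 3: choosing signs.** By (5), $\mathbb EP\preceq I/\kappa$ and $S^2\preceq S\preceq I$. Let $k$ be active. By (7), $\mathbb EP_{kk}\le2/m$. Hence
$$S_{kk}\ge(S^2)_{kk}\ge1-\frac{2\kappa}m\ge\frac12,\qquad 
\|Se_k-e_k\|_2^2\le1-(S^2)_{kk}\le\frac1{16\log d}.\tag{8}$$
Set $a^{(k)}=\zeta_kg_k/\gamma_k$. Since $L=\widehat L$, equation (6) gives $\mathbb Ea^{(k)}=Se_k$.

The vector $a^{(k)}$ satisfies the hypotheses of Claim 3 with $\tau=\tau_k/\gamma_k$. We have just checked the first. The second holds because $\mathbb P\{\zeta_k<1\}\ge\mathbb E(1-\zeta_k)=\epsilon/2$. The third follows from (7) and (8).

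By (8) and Hoeffding's inequality, $|(S\sigma)_k-\sigma_k|>1/2$ for at most a fraction $2d^{-2}$ of sign vectors. Apply Claim 3 to both $\sigma$ and $-\sigma$, and take a union bound over $k$. Since $4/d<1$, some $\sigma$ satisfies, for every active $k$,
$$\tfrac12\le|(S\sigma)_k|\le2,\qquad \mathbb E\big(\pm\langle a^{(k)},\sigma\rangle-u\big)_+\ge2\quad\text{for both signs}.\tag{9}$$

**Step 4: cancellation.** Fix this $\sigma$ and an active $k$. Let $Y=\pm\langle a^{(k)},\sigma\rangle$, with the sign chosen so that $\mathbb EY=|(S\sigma)_k|$. By (9), $0<\mathbb EY\le2\le\mathbb E[Y\mathbf 1_{Y>u}]$. Therefore
$$\xi_k=\frac{\mathbb EY}{\mathbb E[Y\mathbf 1_{Y>u}]}\,\mathbf 1_{Y>u}$$
takes values in $[0,1]$ and satisfies
$$\mathbb E[(1-\xi_k)Y]=0,\qquad \mathbb E\xi_k\le\frac{\mathbb E[\xi_kY]}u\le\frac2u=\frac\epsilon2 .$$
For inactive $k$, put $\xi_k=0$. The weights $\zeta_k'=\zeta_k(1-\xi_k)$ have means at least $1-\epsilon$, so $L'=\mathbb E[\operatorname{diag}(\zeta')B]$ belongs to $\mathcal L$.

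Let $x=T\sigma$. Then $(L'x)_k=0$ for active $k$, and $(L'x)_k=\eta(S\sigma)_k$ for inactive $k$. Thus $\|L'x\|_2\le\eta\sqrt d$. On the other hand, some $\gamma_k$ is at least $1/d$, and this $k$ is active. By (6) and (9),
$$\frac1{2d}\le\|Lx\|_2\le\Lambda^2\|L'x\|_2\le\Lambda^2\eta\sqrt d .$$
This contradicts the choice of $\eta$. ∎

### Proof of Claim 1

On symmetric positive definite matrices $Q$, consider
$$\Psi_G(Q)=\operatorname{tr}(GQG^\top)-\log\det Q+\kappa\,\mathbb E\log\det(W^\top QW).$$
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $Q$, and let $U$ consist of its top $r$ eigenvectors. Then
$$\det(W^\top QW)\ge\lambda_1\cdots\lambda_r\det(W^\top U)^2\ge(\det Q)^{1/m}\det(W^\top U)^2 .$$
By (4), there is a finite $C_W$, independent of $G$ and $Q$, such that
$$\Psi_G(Q)\ge\sum_i\Big(\frac{\lambda_i}{\|G^{-1}\|_2^{2}}-\Big(1-\frac\kappa m\Big)\log\lambda_i\Big)-C_W .$$
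Since $\kappa<m$, the right side tends to infinity when any eigenvalue tends to $0$ or $\infty$, locally uniformly in $G$. So a minimizer exists.

Any two distinct positive definite matrices lie on a curve $Q_\omega=Ze^{\omega D}Z^\top$, with $Z$ invertible and $D\ne0$ diagonal. Along it, the first term of $\Psi_G$ equals $\sum_i\|GZe_i\|_2^2e^{\omega D_{ii}}$, which is strictly convex in $\omega$. The second term is affine. By the Cauchy–Binet formula, $\det(W^\top Q_\omega W)$ is a nonnegative combination of exponentials in $\omega$, so the third term is convex. The minimizer $Q$ is therefore unique. Uniqueness and the locally uniform growth imply that it is continuous in $G$.

The gradient vanishes at the minimizer:
$$G^\top G-Q^{-1}+\kappa\,\mathbb E\big[W(W^\top QW)^{-1}W^\top\big]=0 .$$
Set $S=(GQG^\top)^{1/2}$ and $T=G^{-1}S$, so that $TT^\top=Q$. Multiplying the equation by $T^\top$ on the left and by $T$ on the right gives (5). ∎

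### Proof of Claim 2

Rescale the nonzero rows so that $K(X_k)=1$ and $X_{kk}\ge0$. We must bound $\operatorname{tr}X$, and each diagonal entry is at most $1$. Write $X=X'+X''$, where the rows of $X'$ have $\ell_1$ norm at most $1$ and those of $X''$ have $\ell_2$ norm at most $s^{-1/2}$.

At most $dm^{-2/3}$ columns of $X'$ have $\ell_1$ norm above $m^{2/3}$. Delete these columns and the rows with the same indices from all three matrices, leaving $Y=Y'+Y''$. The trace drops by at most $dm^{-2/3}$. The row and column bounds give $\|Y'\|_2\le m^{1/3}$ by Schur's test. Also, $\|Y''\|_F\le\sqrt{d/s}$.

Let $\Pi$ be the orthogonal projection onto the row space of $Y$. Its rank is at most $r$, so
$$\operatorname{tr}Y=\operatorname{tr}(Y'\Pi)+\operatorname{tr}(Y''\Pi)\le rm^{1/3}+\sqrt{rd/s}.$$
Thus $\frac1d\operatorname{tr}X\le2m^{-2/3}+1/\sqrt{ms}\le3/\sqrt{ms}$, because $s\le m^{1/3}$. ∎

### Proof of Claim 3

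For an event $\Omega$ of probability $\mu>0$, let
$$F(x)=\mathbb E\big[\mathbf 1_\Omega(\langle a,x\rangle-u)_+\big],\qquad \bar F=\mathbb E_\sigma F(\sigma).$$
The function $F$ is convex. It is $\tau\sqrt{\mu/\kappa}$-Lipschitz, since for every $x$,
$$\mathbb E\big[\mathbf 1_\Omega|\langle a,x\rangle|\big]\le\tau\sqrt{\mu\,\mathbb E\|Px\|_2^2}\le\tau\sqrt{\mu/\kappa}\,\|x\|_2 .$$
It suffices to find $\Omega$ with
$$\bar F\ge4,\qquad \frac{\bar F^2}{\tau^2\mu}\ge m^{-11/20}.\tag{10}$$
Indeed, $m\ge(\log d)^5$ implies $\kappa\ge m^{3/5}(\log d)/32$. Then (T) bounds the probability that $F(\sigma)<\bar F/2$ by $C\exp(-cm^{1/20}\log d)$, which is at most $d^{-2}$ for large $m$.

*Case 1: $\tau\ge16u$.* Take $\Omega=\{\|a\|_2=\tau\}$, so $\mu\ge\epsilon/2$. Khintchine's inequality gives $\mathbb E_\sigma|\langle a,\sigma\rangle|\ge\|a\|_2/\sqrt3$. Hence, on $\Omega$,
$$\mathbb E_\sigma(\langle a,\sigma\rangle-u)_+\ge\tau/4-u\ge\tau/8 .$$
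So $\bar F\ge\mu\tau/8\ge\epsilon u=4$, and $\bar F^2/(\tau^2\mu)\ge\epsilon/128$. This gives (10) for large $m$.

*Case 2: $\tau<16u$.* Take $\Omega=\{K(a)\ge2c_0u\}$. Outside $\Omega$ we have $|a_k|\le2c_0u|a_k|/K(a)$. On $\Omega$ we use $|a_k|\le\tau\|Pe_k\|_2$ and the Cauchy–Schwarz inequality. Thus
$$\frac12\le\mathbb Ea_k\le\frac{12c_0u}{\sqrt{ms}}+\tau\sqrt{\frac{2\mu}m}=\frac14+\tau\sqrt{\frac{2\mu}m}.$$
For large $m$, it follows that $\mu\ge m/(32\tau^2)\ge1/(4s)\ge m^{-1/8}$.

On $\Omega$, fact (MS) gives $\mathbb P_\sigma\{\langle a,\sigma\rangle\ge2u\}\ge c_0^{-1}m^{-1/16}\ge m^{-1/8}$. Therefore
$$\bar F\ge\mu um^{-1/8}\ge um^{-1/4},\qquad \frac{\bar F^2}{\tau^2\mu}\ge\frac{m^{-3/8}}{256}.$$
Since $u$ has order $\sqrt{m\log m}$, this gives (10) for large $m$. ∎

### Proof of Theorem 1

Choose $C$ large enough that the hypothesis and $b<n/2$ force $m\ge m_0$ and $b\ge\epsilon n$. Apply Lemma 2 to the matrices $B_j$ of the good agents. Let $v\ne0$ lie in the kernel of the resulting singular matrix.

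Put $\beta_j^k=\zeta_{jk}/\sum_i\zeta_{ik}$. The denominator is at least $\phi-b$, so these weights satisfy the conditions of Lemma 1. Using that lemma in every round and coordinate, the adversary enforces
$$x_i^k(t)=\sum_{j\notin\mathcal A}\beta_j^k\,e_k^\top\Big[(I-B_j)x_j(t-1)+H_j^\top\bar w_j(t)\Big]+\sum_{j\notin\mathcal A}\beta_j^k\,e_k^\top B_j\theta^* .$$
The last sum is unchanged when a multiple of $v$ is added to $\theta^*$. The theorem follows by induction on $t$. ∎

### Proof of Theorem 2

In this proof, let $\epsilon=b/\phi<1$ and $p=\lceil6/\epsilon^2\rceil$. The hypothesis gives
$$p\le\frac7{\epsilon^2}<\frac{m}{24\log(2em)}.\tag{11}$$
In particular, $pr<d$ and $d>24$.

For $x\in\mathbb R^d$, let $Q_{k,x}$ be the quantile function of the $\phi$ numbers $(B_jx)_k$, $j\notin\mathcal A$. Let $\mu_k^-(x)$ and $\mu_k^+(x)$ be its averages over the intervals
$$\mathcal I=\Big(\frac{q-b}\phi,\ 1-\frac q\phi\Big)\qquad\text{and}\qquad\mathcal I+\epsilon,$$
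respectively. These are the trimmed means obtained by adding $b$ very small or $b$ very large values. As in Lemma 1, the adversary can produce every value between them.

Let $f_k(x)$ be the point of $[\mu_k^-(x),\mu_k^+(x)]$ closest to zero. The map $f$ is continuous, and it is odd because $\mu_k^-(-x)=-\mu_k^+(x)$. If $f(v)=0$ for some $v\ne0$, the adversary can cancel the gradient step at $\theta^*+v$ in every round, as required. Suppose there is no such $v$.

*Every sign pattern occurs.* Fix $\sigma\in\{\pm1\}^d$. Apply the Borsuk–Ulam theorem to $f$ on the unit sphere, followed by projection onto $\sigma^\perp$. It gives $x_\sigma$ such that $f(x_\sigma)$ is a nonzero multiple of $\sigma$. By oddness we may take the multiple to be positive. Then the whole interval $[\mu_k^-(x_\sigma),\mu_k^+(x_\sigma)]$ has sign $\sigma_k$, for every $k$.

*A small sample recovers most signs.* Sample good agents $j_1,\dots,j_p$ independently and uniformly. Let $\hat\mu_k(x)$ be the average over $\mathcal I+\epsilon/2$ of the quantile function $\widehat Q_{k,x}$ of the sampled values $(B_{j_i}x)_k$.

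Fix $k$ and $x$. By the Dvoretzky–Kiefer–Wolfowitz inequality [19], the two distribution functions differ by more than $\epsilon/2$ somewhere with probability at most $2e^{-p\epsilon^2/2}<1/8$. Otherwise,
$$Q_{k,x}(\omega-\epsilon/2)\le\widehat Q_{k,x}(\omega)\le Q_{k,x}(\omega+\epsilon/2)\quad\text{for }\omega\in\mathcal I+\epsilon/2,$$
and so $\mu_k^-(x)\le\hat\mu_k(x)\le\mu_k^+(x)$.

Thus $\operatorname{sign}\hat\mu(x_\sigma)$ differs from $\sigma$ in at most $d/8$ places in expectation. By Markov's inequality and averaging, there is a fixed sample for which it differs in at most $d/4$ places for at least half of all $\sigma$. By Hoeffding's inequality, one pattern is this close to at most a fraction $e^{-d/8}$ of the sign vectors. Hence $\operatorname{sign}\hat\mu(x)$ takes at least $\frac12e^{d/8}$ values as $x$ varies.

*A small sample has too few patterns.* The sampled values are linear forms in at most $pr$ variables. By the standard bound on the faces of a hyperplane arrangement, $N\ge D$ linear forms in $D$ variables have at most $\sum_{i\le D}2^i\binom Ni\le(2eN/D)^D$ sign patterns, including zeros.

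The orderings of the sampled values in all coordinates are determined by the signs of at most $dp^2$ forms. Given these orderings, $\hat\mu_1,\dots,\hat\mu_d$ are linear forms. By (11), the number of patterns is therefore at most
$$(2emp)^{pr}(2em/p)^{pr}=(2em)^{2pr}<e^{d/12}.$$
Since $d>24$, this is less than $\frac12e^{d/8}$, a contradiction. ∎

### Proof of Lemma 3

Condition (3) implies $b\le n/512$. Choose all entries $h_{jk}$ as independent uniform signs. By homogeneity, it suffices to prove (1) and (2) for $\|v\|_\infty\le1$, with right sides $1/8$ and $1/32$.

For (1), fix $k$ and $v$. The expression inside the absolute value equals
$$\mathrm{TM}\Big(\Big(\sum_{i\ne k}h_{jk}h_{ji}v_i\Big)_{j\in\mathcal V}\Big).$$
This is an odd function of the independent signs $h_{jk}h_{ji}$, so its mean is zero. Flipping one sign changes it by at most $2/(n-2q)\le4/n$. By McDiarmid's inequality, its absolute value exceeds $1/16$ with probability at most $2e^{-n/(2048\ell)}$.

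The expression is $\ell$-Lipschitz in $v$ for the maximum norm. The cube has a $1/(16\ell)$-net with $(16\ell)^\ell$ points. Hence (1) fails with probability at most $2\ell(16\ell)^\ell e^{-n/(2048\ell)}$, which is below $1/2$ when $C$ is large.

For (2), convexity reduces the problem to $v\in\{\pm1\}^\ell$. Choosing $v$, a set of $q$ agents and their signs expresses $\max_v qM_q((\langle h_j,v\rangle)_j)$ as the maximum of at most $N=2^\ell(2en/q)^q$ sums. Each is a sum of $q\ell$ independent signs. With probability at least $1/2$, none exceeds $\sqrt{2q\ell\log(2N)}$. In that case,
$$\frac{4b}nM_q\le\frac{4b}n\Big(\frac{2\ell}{\sqrt q}+2\sqrt{\ell\log(en/q)}\Big)\le\frac{8\ell}{\sqrt n}+\frac1{64}\le\frac1{32}.$$
Here we used $b/\sqrt q\le\sqrt n$, condition (3), and the lower bound on $n$. So (1) and (2) hold together with positive probability. ∎

### Proof of Theorem 3

We first bound the effect of corruption. Suppose $z,z'\in\mathbb R^n$ differ in at most $b$ entries, and let $\lambda\in\mathbb R$. Then $z'_{(i)}\le z_{(i+b)}$ for $i\le n-b$, so
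$$(n-2q)\big(\mathrm{TM}(z')-\mathrm{TM}(z)\big)\le\sum_{i=1}^b(z_{(n-q+i)}-\lambda)+\sum_{i=1}^b(\lambda-z_{(q+i)}).$$
The first sum uses the $b$ smallest of the $q$ largest entries, so it is at most $bM_q(z-\lambda\mathbf 1)$. The same bound holds for the second sum, since each $z_{(q+i)}$ is at least the average of the $q$ smallest entries. By symmetry and $q\le n/4$,
$$|\mathrm{TM}(z')-\mathrm{TM}(z)|\le\frac{4b}nM_q(z-\lambda\mathbf 1).\tag{12}$$

Define the disagreement and the noise level by
$$D(t)=\max_{i,j\notin\mathcal A}\|x_i(t)-x_j(t)\|_\infty,\qquad \nu(t)=\ell^{-1/2}\max_{j\notin\mathcal A}\|\bar w_j(t)\|_\infty .$$
Fix a time $t$, and abbreviate $E=E(t-1)$ and $\chi=2D(t-1)+\nu(t)$. Fix a block and a coordinate $k$ in it. Let $v\in\mathbb R^\ell$ be the error of one good agent on this block at time $t-1$, padded with zeros. For every $j\in\mathcal V$, define the ideal value
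$$\tilde z_j=v_k-\ell^{-1}h_{jk}\langle h_j,v\rangle .$$
By (1), $|\mathrm{TM}(\tilde z)|\le(1-\frac7{8\ell})E$.

For good $j$, let $z_j$ be the chosen coordinate of $z_j(t)-\theta^*$. For Byzantine $j$, let $z_j=\tilde z_j$. The rows of $I-\ell^{-1}h_jh_j^\top$ have $\ell_1$ norm at most $2$, so $\|z-\tilde z\|_\infty\le\chi$. Consequently $|\mathrm{TM}(z)-\mathrm{TM}(\tilde z)|\le\chi$.

After subtracting the true coordinate, the list received by any good agent differs from $z$ in at most $b$ entries. By (12) with $\lambda=v_k$, and by (2), its trimmed mean is within
$$\psi=\frac E{32\ell}+\frac{4b}n\chi$$
of $\mathrm{TM}(z)$. Therefore
$$E(t)\le\Big(1-\frac7{8\ell}\Big)E+\chi+\psi,\qquad D(t)\le2\psi .$$
Let $V(t)=E(t)+5D(t)$ and $\rho=1-\frac1{2\ell}\ge\frac12$. Since $44b/n\le1/4$,
$$V(t)\le\Big(1-\frac{17}{32\ell}\Big)E+\frac54\chi\le\rho V(t-1)+\frac54\nu(t).$$
As $V(0)\le11E(0)$, we obtain
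$$E(t)\le11\rho^tE(0)+\frac54\sum_{i=1}^t\rho^{t-i}\nu(i).\tag{13}$$
The strong law of large numbers gives $\nu(t)\to0$ almost surely, and hence $E(t)\to0$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$\nu(i)\le C_w\sqrt{\frac{2\log(2nrt/\delta)}{\ell i}}\quad\text{for all }i\le t.$$
Chebyshev's sum inequality gives $\sum_{i\le t}\rho^{t-i}i^{-1/2}\le\frac1t(2\ell)(2\sqrt t)=4\ell/\sqrt t$. Substituting into (13) completes the proof. ∎

### Proof of Corollary 1

The upper bounds are Theorems 1 and 2. For the lower bound, take $c\in(0,1/4)$ and
$$\alpha=\frac c{\sqrt{\ell\log(e\ell)}},\qquad q=b=\lfloor\alpha n\rfloor,$$
with $n$ large. The function $x\sqrt{\log(e/x)}$ increases on $(0,1]$, and $\log(e/\alpha)\le\log(e\ell)+\log(1/c)$. Hence
$$\frac bn\sqrt{\ell\log(en/b)}\le c\sqrt{1+\log(1/c)},$$
so (3) holds for small $c$. Apply Lemma 3 and Theorem 3, let $n\to\infty$, and use $\ell\le2m$. For $q=\lfloor n/4\rfloor$, the logarithm in (3) is bounded, which gives the last assertion. ∎

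## References

[1] L. Su and S. Shahrampour, "Finite-time guarantees for Byzantine-resilient distributed state estimation with noisy measurements," arXiv:1810.10086, 2018.

[2] N. Gupta and N. H. Vaidya, "Byzantine fault tolerant distributed linear regression," arXiv:1903.08752, 2019.

[3] N. Gupta, T. T. Doan, and N. H. Vaidya, "Byzantine fault-tolerance in decentralized optimization under minimal redundancy," arXiv:2009.14763, 2020.

[4] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," *NeurIPS*, 2023.

[5] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," *ICML*, 2018.

[6] G. Baruch, M. Baruch, and Y. Goldberg, "A little is enough: Circumventing defenses for distributed learning," *NeurIPS*, 2019.

[7] C. Xie, S. Koyejo, and I. Gupta, "Fall of empires: Breaking Byzantine-tolerant SGD by inner product manipulation," arXiv:1903.03936, 2019.

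[8] Z. Chen, S. Zhang, and H. Huang, "Trade-off in estimating the number of Byzantine clients in federated learning," arXiv:2510.04432, 2025.

[9] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[10] N. H. Vaidya and V. K. Garg, "Byzantine vector consensus in complete graphs," *PODC*, 2013.

[11] S. M. Rump, "Ill-conditioned matrices are componentwise near to singularity," *SIAM Review*, vol. 41, 1999.

[12] T. Zhang, "Plank theorems, Gaussian probabilistic estimates and Rump's 100 Euro conjecture," arXiv:2603.07423, 2026.

[13] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[14] Y. Sun, P. Babu, and D. P. Palomar, "Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms," *IEEE Trans. Signal Process.*, vol. 62, 2014.

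[15] A. Wiesel, "Geodesic convexity and covariance estimation," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[16] S. J. Montgomery-Smith, "The distribution of Rademacher sums," *Proc. Amer. Math. Soc.*, vol. 109, 1990.

[17] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995. For the form used here, see T. Tao, *Topics in Random Matrix Theory*, AMS, 2012, Theorem 2.1.13.

[18] A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani, "Dense quantum coding and quantum finite automata," *J. ACM*, vol. 49, 2002.

[19] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.
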